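# How Much Does a Wasserstein Barycenter Denoise? The Rate $n^{-1/d}k^{-1/(2d-1)}$ for Multivariate Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An average of several sampled distributions should be more accurate than any one of them. On the real line, the Wasserstein barycenter of $k$ samples of size $n$ behaves like one sample of size $nk$, until a discretization floor is reached. This gain underlies nearest-neighbor methods for distributional matrix completion. In higher dimensions, existing bounds for the unregularized barycenter do not improve with $k$.

We determine the gain. For regular collections of smooth distributions in dimension $d\ge3$, and $k$ up to a small power of $n$, the Wasserstein error is $n^{-1/d}k^{-1/(2d-1)}$ up to logarithmic factors. The lower bound holds for every such collection, and the upper bound also holds for $d=2$. The effective sample size is therefore $nk^{d/(2d-1)}$: the barycenter denoises, but polynomially less than the univariate theory suggests. We apply the result to matrix completion with multivariate entries.

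## 1 Introduction

Many decisions depend on the joint distribution of several quantities, such as the demands for substitutable products or the vital signs of a patient. One store or one patient supplies too few observations to estimate such a distribution well, so analysts average over similar units. The Wasserstein barycenter (Agueh and Carlier, 2011) is a standard way to do this.

Feitelberg, Choi, Agarwal and Dwivedi (2024) use it in Dist-NN, which imputes a missing entry of a matrix of distributions by the barycenter of its neighbors. Their analysis rests on a *multiplicative rate*. For $k$ regular distributions on $\mathbb R$, each observed through $n$ samples, the empirical barycenter $\hat\nu$ and the true barycenter $\bar\nu$ satisfy
$$W_2^2(\hat\nu,\bar\nu)=\mathcal O_p\Big(\frac1{nk}+\frac{\log^2n}{n^2}\Big).\tag{1}$$
The proof uses the fact that a univariate barycenter is a linear average of quantile functions. They leave multivariate entries open.

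In any fixed dimension, the empirical barycenter can be computed in polynomial time (Altschuler and Boix-Adserà, 2021). What is missing is a statistical reason to compute it. In this paper, we ask whether it improves with $k$, and at what rate.

### 1.1 Our approach: cell boundaries supply both curvature and noise

We first explain the exponent heuristically. Measure length in units of $n^{-1/d}$. Optimal transport from $\bar\nu$ to one sample divides space into $n$ convex cells of equal mass. Suppose we rearrange the mass of $\bar\nu$ into clumps at a scale $r\ll1$.

The transport cost rises because the cell masses become unequal. About $r^{1-d}$ clumps of mass $r^d$ straddle the boundary of a cell. If the faces are randomly placed and oriented, the squared imbalance is about $r^{1-d}r^{2d}=r^{d+1}$.

The cost also falls if the clumps sit where the average dual potential is low. Each potential has a kink along the faces. A ball of radius $r$ meets a face with probability about $r$, so the average of $k$ potentials fluctuates by $r\sqrt{r/k}$ at this scale.

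The two effects balance when
$$r^{d+1}=r^{3/2}k^{-1/2},\qquad\text{that is,}\qquad r=k^{-1/(2d-1)}.$$

### 1.2 Motivating example: joint vital signs

Feitelberg et al. impute heart rate and blood pressure separately. The fraction of time during which heart rate is high *and* blood pressure is low cannot be recovered from these marginals, and the same holds once oxygen saturation is added. Imputing the joint distribution requires a multivariate average. Our results quantify what additional similar patients contribute to it.

### 1.3 Contributions

1. **A multiplicative rate in every dimension (Sec. 3.2).** For $d\ge2$, the exact empirical barycenter, with no smoothing or regularization, has error at most $n^{-1/d}k^{-1/(2d-1)}$, up to logarithms and a floor polynomially smaller than $n^{-1/d}$.
2. **A matching lower bound (Sec. 3.3).** For $d\ge3$, this rate is attained by every regular collection and every choice of barycenter.
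3. **Multivariate distributional matrix completion (Sec. 4).** We bound the error of Dist-NN from both sides and compare it with merging the neighbors' samples.

### 1.4 Related work

**Statistics of barycenters.** On the line, Bigot et al. (2018) and Feitelberg et al. (2024) study the empirical barycenter, Peng et al. (2026) study sparse sampling, and Bourarach et al. (2026) obtain minimax rates. In general dimension, Ahidar-Coutrix et al. (2020), Chewi et al. (2020) and Le Gouic et al. (2023) use variance inequalities for fully observed random distributions. Their regularity conditions on transport maps fail when a density is transported to point clouds. We compare with bounds for sampled distributions in Sec. 3.1.

**Random matching.** Our control of the cells uses the linearization of Caracciolo et al. (2014) and Ambrosio et al. (2019). Lem. 7 is in the spirit of the large-scale regularity theory of Goldman et al. (2021). We prove the version we need, including the boundary.

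**Discrepancy and margins.** The exponent $d+1$ is familiar from Fourier methods for discrepancy (Beck, 1987) and from the average Fourier decay of polytopes (Brandolini et al., 1997). We need it at every fixed frequency, for cells chosen by a global optimization. We combine it with a margin argument in the style of Mammen and Tsybakov (1999) and with localized Rademacher averages (Bartlett et al., 2005).

### 1.5 Organization

Sec. 2 gives the model, Sec. 3 the barycenter theorems, and Sec. 4 the application. App. A derives the theorems from six lemmas. App. B studies the random cells, and App. C proves the six lemmas.

## 2 Setup and assumptions

### 2.1 Problem setup

Let $\nu_1,\dots,\nu_k$ be distributions on $\mathbb R^d$, with $d\ge2$. We observe independent samples $Y_{j1},\dots,Y_{jn}\sim\nu_j$, with empirical distributions $\hat\nu_j$. Define
$$\bar\nu\in\arg\min_\nu\sum_jW_2^2(\nu,\nu_j),\qquad\hat\nu\in\arg\min_\nu\sum_jW_2^2(\nu,\hat\nu_j).$$
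Both minima range over all distributions with finite second moment. Our results apply to any measurable choice of $\hat\nu$.

### 2.2 Regular collections

Fix a bounded open convex set $\Omega_0$ with smooth boundary, and a constant $\Lambda\ge1$.

**Definition 1 (Regular collection).** The collection is *regular* if $\nu_j=(\nabla\varphi_j)_\#\bar\nu$, where:

(i) $\bar\nu$ is concentrated on $M\Omega_0+b$ for some $b\in\mathbb R^d$ and some matrix with $\|M\|,\|M^{-1}\|\le\Lambda$, and it has a smooth density at least $1/\Lambda$ there;

(ii) the functions $\varphi_j:\mathbb R^d\to\mathbb R$ are smooth, $\nabla^2\varphi_j\succeq I/\Lambda$, and $\frac1k\sum_j\varphi_j(x)=|x|^2/2$;

(iii) the density, the Hessians $\nabla^2\varphi_j$, and their derivatives of each order are bounded by constants independent of $j$ and $k$.

The identity in (ii) is the optimality condition that makes $\bar\nu$ the unique barycenter (Agueh and Carlier, 2011). We call $\Omega_0$, $\Lambda$ and the bounds in (iii) the *regularity constants*.

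**Example 1 (Location-scale).** Let $Z$ have a smooth positive density on $\overline{\Omega_0}$. The laws of $b_j+\tau_jZ$ form a regular collection when the scales $\tau_j$ lie in a compact subset of $(0,\infty)$. Here $\nabla\varphi_j(x)=b_j+(\tau_j/\bar\tau)(x-\bar b)$, where bars denote averages.

**Example 2 (Nonlinear deformations).** Take any $\bar\nu$ satisfying (i) and (iii). Let $\varphi_j=|x|^2/2+g_j$, where $\sum_jg_j=0$, $\|\nabla^2g_j\|\le1/2$, and the higher derivatives are uniformly bounded.

## 3 Convergence of multivariate empirical Wasserstein barycenters

### 3.1 Prior rates: no gain from additional distributions

Under weak assumptions, the stability theorem of Carlier et al. (2024) gives $\mathbb EW_2^2(\hat\nu,\bar\nu)=\mathcal O(n^{-1/(3d)})$ for $d>4$.

The closest result is that of Li et al. (2026). Assuming strongly convex potentials, they replace each sample by a density estimate and obtain squared error $n^{-(2+2s)/(d+2s)}$ for smoothness $s$ and $d\ge3$. This is the rate for estimating a *single* density.

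Neither bound improves with $k$. Both control the error of the barycenter by the errors of its inputs, so they cannot detect cancellation among those errors.

### 3.2 A multiplicative rate in every dimension

**Theorem 1 (Upper bound).** *For each $d\ge2$ there is $c_0=c_0(d)>0$ with the following property. If the collection is regular and $\log k=\mathcal O(\log n)$, then for all $n\ge n_0$,*
$$\mathbb E\,W_2^2(\hat\nu,\bar\nu)\le(\log n)^C\,n^{-2/d}\,\min(k,n^{c_0})^{-2/(2d-1)}.$$
*The constants $C$ and $n_0$ depend only on $d$, the regularity constants, and the constant in $\log k=\mathcal O(\log n)$.*

Like (1), this bound consists of a multiplicative term and a floor that depends only on $n$. The distributions need not be close to one another.

### 3.3 A matching lower bound

**Theorem 2 (Lower bound).** *Let $d\ge3$ and $k\le n^{c_0}$. For every regular collection and all $n\ge n_0$,*
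$$\mathbb E\,W_1(\hat\nu,\bar\nu)\ge(\log n)^{-C}\,n^{-1/d}\,k^{-1/(2d-1)}.$$

Since $W_1\le W_2$, the two theorems determine the rate in both metrics. An empirical distribution of $N$ points has error of order $N^{-1/d}$. Up to logarithms, the barycenter is thus worth
$$N_{\rm eff}=n\,k^{d/(2d-1)}$$
observations. This is $nk^{3/5}$ for $d=3$ and approaches $n\sqrt k$ as $d$ grows. Formally setting $d=1$ gives the value $nk$ in (1).

**Remark 1 (The matching cost).** The proof also evaluates a random multi-marginal matching problem. For all $d\ge2$ and $(\log n)^C\le k\le n^{c_0}$, the objective $\frac1k\sum_jW_2^2(\cdot,\hat\nu_j)$ at $\bar\nu$ exceeds its minimum by $n^{-2/d}k^{-(d+1)/(2d-1)}$ in expectation, up to logarithms. See (5) and Lem. 6.

## 4 Multivariate nearest-neighbor matrix completion

Consider a partially observed matrix of distributions $\mu_{uv}$ on $\mathbb R^d$, with $n$ independent samples per observed entry in column $j$. To impute $(i,j)$, Dist-NN uses the other columns to select a set $\mathcal N$ of rows observed in column $j$. It returns the barycenter $\hat\mu_{ij}$ of their empirical distributions in that column.

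**Corollary 1 (Error of multivariate Dist-NN).** *Condition on the true distributions and on $\mathcal N$, selected independently of the samples in column $j$. Suppose $\{\mu_{uj}\}_{u\in\mathcal N}$ is regular and $1\le k=|\mathcal N|\le n^{c_0}$. Put $b=\max_{u\in\mathcal N}W_2(\mu_{uj},\mu_{ij})$ and $\epsilon=n^{-1/d}k^{-1/(2d-1)}$. Then*
$$(\log n)^{-C}\epsilon-2b\ \le\ \mathbb EW_2(\hat\mu_{ij},\mu_{ij})\ \le\ (\log n)^C\epsilon+2b.$$
*The upper bound holds for $d\ge2$ and the lower bound for $d\ge3$.*

*Proof.* By minimality, the barycenter of the true neighbors has mean squared distance at most $b^2$ from them. It is therefore within $b$ of one of them and within $2b$ of $\mu_{ij}$. Apply Thms. 1 and 2 and the triangle inequality. ∎

When $b=0$, merging the neighbors' samples has error $(nk)^{-1/d}$ up to logarithms. For $d\ge3$, the barycenter is worse by the factor $k^{(d-1)/(d(2d-1))}$. On the line, both have squared error of order $1/(nk)$ until the floor in (1) is reached.

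## 5 Discussion

The multiplicative behavior of empirical barycenters survives in higher dimensions, with an exponent set by the geometry of transport cells.

Three questions remain. First, we do not prove the lower bound for $d=2$. We expect the rate $n^{-1/2}k^{-1/3}$ to be sharp, but in the plane our noise bound is the same at every scale above $r$, so the energy comparison cannot isolate that scale. Second, our $c_0$ is small and not optimized, and we do not identify the true floor. Third, we do not know which logarithmic factors are necessary.

## A Proof of Thms. 1 and 2

### A.1 Notation and cited results

Dilate space by $L=n^{1/d}$, replace $\varphi_j$ by $L^2\varphi_j(\cdot/L)$, and multiply all masses by $n$. Then $\bar\nu$ becomes a measure $\rho$ on a convex domain $\Omega$ of diameter $\asymp L$. Its density, also written $\rho$, is $\asymp1$. Both $\rho$ and $\nabla^2\varphi_j$ are $C/L$-Lipschitz.

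Write $Y_{ji}=\nabla\varphi_j(X_{ji})$. The *sites* $X_{ji}$ are i.i.d. with law $\rho/n$. Set
$$K=\min(k,\lfloor n^{c_0}\rfloor),\qquad r=K^{-1/(2d-1)},\qquad\sigma=\tfrac{d+1}2,\qquad\ell=\log^3n.$$

The letters $C,c$ denote constants, and $\asymp$ hides only constants. We write $a\lesssim b$ for $a\le\ell^Cb$. *Near* means within distance $\lesssim1$, and *w.h.p.* means with probability $1-\mathcal O(n^{-20})$. We write $h(g)=\int g\,dh$. Our goals become
$$\mathbb EW_2^2(\hat\nu,\rho)\lesssim nr^2,\qquad\mathbb EW_1(\hat\nu,\rho)\gtrsim nr.$$

A term is *negligible* if it is $\lesssim K^CL^{-c}n$, with exponents depending only on $d$. Finitely many such bounds occur. We choose $c_0$ so small that each is at most $n/K^2$ and that $K^3\le L^{1/8}$.

We use four published results.

- **(T1)** For each $p$, a sample satisfies $W_\infty(\rho,\sum_i\delta_{X_i})\le C_p\log^{3/4}n$ with probability $1-\mathcal O(n^{-p})$ (García Trillos and Slepčev, 2015, Thm. 1.1).
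- **(T2)** For measures of equal mass, $W_2(\mu,\rho)\le2\sup\{(\mu-\rho)(g):\int|\nabla g|^2d\rho\le1\}$ (Peyre, 2018).
- **(T3)** Let $(g_j,\beta_j)$ be independent, with $g_j$ a function and $\beta_j\ge0$, and let $\varepsilon_j$ be independent random signs. Over any class of signed measures $h$, the supremum of the absolute deviation of $\sum_j(h(g_j)-\beta_j)_+$ from its mean has $L^2$ norm at most $4\|\sup_h|h(\sum_j\varepsilon_jg_j)|\|_{L^2}$ (Ledoux and Talagrand, 1991, Lem. 6.3 and Thm. 4.12).
- **(T4)** The Neumann function of a smooth uniformly elliptic divergence-form operator on a smooth bounded domain satisfies $|\nabla_x^q\nabla_y^{q'}N(x,y)|\le C|x-y|^{2-d-q-q'}$ for $q\in\{1,2\}$ and $q'\in\{0,1\}$ (Krasovskii, 1967). These bounds are invariant under dilation.

We condition each sample on $W_\infty\le\log n$. This preserves independence across samples. By (T1), it changes the expectations below by $\mathcal O(n^{-10})$, since the quantities involved are at most $n^{10}$. We ignore such errors, and likewise those from the failure of events that hold w.h.p.

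### A.2 A basic decomposition

Let $c_j(x,y)=\varphi_j(x)-\varphi_j(y)-\nabla\varphi_j(y)\cdot(x-y)\asymp|x-y|^2$. Let $F(\nu)$ be the average over $j$ of the optimal $c_j$-cost between $\nu$ and $\sum_i\delta_{X_{ji}}$. Since $\frac1k\sum_j\varphi_j=|x|^2/2$, the functional $F$ differs by a constant from half the averaged barycenter objective. Hence
$$\mathcal G:=F(\rho)-F(\hat\nu)=F(\rho)-\min F\ge0.$$

We omit $j$ when discussing one sample. By semi-discrete duality (Aurenhammer et al., 1998), there are weights $w_i$ such that the minimum in
$$\phi(x)=\min_i\{c(x,X_i)-w_i\}$$
is attained at $i$ on a convex *cell* $V_i\subset\Omega$ with $\rho(V_i)=1$. The optimal map $T$ equals $X_i$ on $V_i$. Moreover, $\varphi-\phi=\max_ia_i$, where $a_i$ is affine with slope $Y_i$. Define the *slack*
$$s(x,i)=c(x,X_i)-w_i-\phi(x)=\max_la_l(x)-a_i(x)\ge0.$$

For $\nu$ of mass $n$ on $\Omega$, let $\mathcal S_j(\nu)$ be the least total slack of a plan from $\nu$ to sample $j$. Let $\mathcal S$ and $\bar\phi$ be the averages of $\mathcal S_j$ and $\phi_j$. Throughout, $h=\nu-\rho$. Then
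$$F(\nu)-F(\rho)=\mathcal S(\nu)+h(\bar\phi).\tag{2}$$

We measure $h$ in two ways. Let $Q$ range over the unit lattice cubes, with centers $x_Q$. Let $\chi_Q$ be a smooth partition of unity by translates, with $\chi_Q$ supported in $3Q$. For $g\in H^1(\Omega)$, let $g_Q$ be its mean on $\Omega\cap B(x_Q,3d)$, and let $Ig=\sum_Qg_Q\chi_Q$ on $\Omega$. Define
$$e_Q=\|\chi_Qh\|_{H^{-\sigma}},\qquad\mathcal E=\sum_Qe_Q^2,\qquad\mathcal H=\sup_{\|\nabla g\|_2\le1}h(Ig)^2.\tag{3}$$

Call $\nu$ *admissible* if unit balls have mass at most $\ell^{d+1}$ and $\nu$ has density at most $\ell^{d+1}K^d$. Since $\sigma>d/2$, admissible measures have $e_Q\lesssim1$.

### A.3 Overview of the proof

Until Sec. A.4, and in Apps. B and C, assume $K\ge\ell^{C_*}$ for a sufficiently large $C_*$. The implied constants do not depend on $C_*$. Lems. 2–5 hold w.h.p., simultaneously for all admissible $\nu$.

**Lemma 1 (Truncation).** *There is an admissible $\nu$, depending on the data, such that*
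$$\mathcal G+W_2^2(\hat\nu,\nu)+\mathcal S(\nu)\lesssim|h(\bar\phi)|+n/K.$$

**Lemma 2 (Variance inequality).** *$\mathcal E\lesssim\mathcal S(\nu)+Z$, where $Z\ge0$ does not depend on $\nu$ and $\mathbb EZ\lesssim nr^{d+1}$.*

**Lemma 3 (Large scales).** *$\mathcal H\lesssim\mathcal S(\nu)+\mathcal E+n/K$.*

**Lemma 4 (Noise).** *For each $t\in[r,1]$ there is $Z_t$, not depending on $\nu$, with $\mathbb EZ_t^2\lesssim nt^{2-d}/K$ and*
$$|h(\bar\phi)|\lesssim Z_t\sqrt{\mathcal E+\mathcal H}+\sqrt{t/K}\,\min\{nt,W_1(\nu,\rho)\}+n/K.\tag{4}$$

**Lemma 5 (Conversion to transport distance).** *$W_2^2(\nu,\rho)\lesssim nr^2+r^{1-d}\mathcal E+\mathcal H$.*

**Lemma 6 (Gain from clumping).** *If $k=K$, then $\mathbb E\mathcal G\gtrsim nr^{d+1}$.*

**Proof of Thm. 1.** Take $\nu$ from Lem. 1, and set
$$\mathcal R=\mathcal G+W_2^2(\hat\nu,\nu)+\mathcal S(\nu)+\mathcal E+\mathcal H.$$
We have $r^{2-d}/K=r\sqrt{r/K}=r^{d+1}\ge1/K$. Lems. 1–4 with $t=r$ therefore give $\mathcal R\lesssim Z_r\sqrt{\mathcal R}+Z+nr^{d+1}$. Hence
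$$\mathbb E\mathcal R\lesssim nr^{d+1}.\tag{5}$$
Lem. 5 and the triangle inequality give $\mathbb EW_2^2(\hat\nu,\rho)\lesssim nr^2$. ∎

**Proof of Thm. 2.** For the same $\nu$, Lems. 1, 4 and 6, together with (5) and Cauchy–Schwarz, give
$$nr^{d+1}\lesssim nr^{d+1}(r/t)^{(d-2)/2}+\sqrt{t/K}\,\mathbb EW_1(\nu,\rho)+nr^{2d-1}.$$
Since $d\ge3$, the first term on the right can be absorbed by taking $t=\ell^Cr$. The last can be absorbed because $C_*$ is large. As $\sqrt{t/K}\lesssim r^d$, we obtain $\mathbb EW_1(\nu,\rho)\gtrsim nr$. Finally, (5) gives $\mathbb EW_1(\hat\nu,\nu)\lesssim nr^\sigma\le nr^2$, so the same lower bound holds for $\hat\nu$. ∎

### A.4 Small collections

Suppose $k\le\ell^{C_*}$. The upper bound follows from $F(\hat\nu)\le F(\rho)\lesssim n$ and the triangle inequality.

For the lower bound, $\hat\nu$ is the image under $x=\frac1k\sum_jy_j$ of a multi-marginal plan maximizing $\int|x|^2$. Take two tuples in its support, with means $x$ and $x'$. Exchanging their $j$th coordinates cannot increase the objective, which gives $|x-x'|\ge|y_j-y_j'|/k$.

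For small $c$, the expected total number of observations within $c/k$ of another in the same sample is at most $n/2$. The tuples avoiding these observations carry expected mass at least $n/2$, and their means form a $c/k^2$-separated set $S$. For small $c'$, the $c'/k^2$-neighborhood of $S$ has $\rho$-mass at most $n/4$. Testing against $(c'/k^2-\operatorname{dist}(\cdot,S))_+$ gives $\mathbb EW_1\ge c'n/(4k^2)\gtrsim nr$. ∎

## B The geometry of random transport cells

Fix a smooth radial probability density $\kappa$ supported in the unit ball, and write $\kappa_t=t^{-d}\kappa(\cdot/t)$.

### B.1 Size of the cells

**Lemma 7.** *If $W_\infty(\rho,\sum_i\delta_{X_i})\le\ell_0:=2\log n$, then $|Tx-x|\le\ell$ on $\Omega$.*

*Proof.* Write $D(x)=|Tx-x|$, $D_\infty=\sup D$ and $A=\nabla^2\varphi$. Assume $D_\infty\ge\ell_0$. In this proof, balls are centered in $\Omega$ and intersected with it. They are convex, so Poincaré's inequality holds uniformly. By the definition of $\phi$,
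$$\nabla\phi(x)=A(x)(x-Tx)+\mathcal O(D^2/L),\qquad|\nabla\phi|\asymp D,\tag{6}$$
$$cD(x)^2\le\phi(x)-\phi(y)+C|y-Tx|^2.\tag{7}$$

Choose $x$ with $D(x)\ge D_\infty/2$. By (7) and the Lipschitz bound from (6), $\phi$ differs by $cD_\infty^2$ between balls of radius $cD_\infty$ about $x$ and $Tx$. Poincaré's inequality gives
$$D_\infty^{d+2}\le C\int_{B(x,2D_\infty)}D^2.$$
Optimality gives $\int D^2\le Cn\ell_0^2$, so $D_\infty=o(L)$.

Let $S=MD_\infty$, with a constant $M\ge2$ to be chosen, and define
$$m=\sup_{x_0}S^{-d/2}\|D+\ell_0\|_{L^2(B(x_0,S))},\qquad m'=\sup_{x_0}\inf_{p\in\mathbb R}S^{-1-d/2}\|\phi-p\|_{L^2(B(x_0,3S))}.$$
Then $m\le CS/M$ and $D_\infty\le CM^{d/2}m$. It suffices to prove $m\le C\ell_0\log L$.

Composing $T$ with the $W_\infty$ coupling gives a coupling $\pi$ of $\rho$ with itself under which $|y-Tx|\le\ell_0$. Let $\eta$ be a cutoff between $B(x_0,S)$ and $B(x_0,2S)$. Equality of the marginals gives
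$$\int\eta(x)(\phi(x)-\phi(y))\,d\pi=\int(\eta(y)-\eta(x))(\phi(y)-p)\,d\pi.$$
Combining this with (7) and Cauchy–Schwarz yields $m^2\le C\ell_0^2+Cmm'$. Thus $m\le C(\ell_0+m')$.

To bound $m'$, fix $\theta\in(0,1)$. Let $\zeta_x$ be $\kappa_{\theta S}(\cdot-x)$, normalized to have integral one on $\Omega$. Replacing $\phi(x)$ by $\int\phi\zeta_x$ changes $m'$ by at most $C\theta m$. For $x_1,x_2\in B(x_0,3S)$, solve
$$-\operatorname{div}(\rho A^{-1}\nabla g)=\zeta_{x_1}-\zeta_{x_2}$$
with zero conormal derivative. By (T4), and Schauder estimates within $CS$ of $x_0$,
$$|\nabla^qg(x)|\le C_\theta S(S+|x-x_0|)^{1-d-q},\qquad q=1,2.$$
By (6),
$$\int\phi(\zeta_{x_1}-\zeta_{x_2})=\int\nabla g(x)\cdot\big(x-y+\mathcal O(\ell_0+D^2/L)\big)\,d\pi.$$
Since $\int(g(x)-g(y))\,d\pi=0$, the term with $x-y$ is a second-order Taylor remainder. Summing over balls of radius $S$ bounds it by $C_\theta m^2$. The other terms are at most $C_\theta S\ell_0\log L$ and $C_\theta m^2(S/L)\log(CL/S)\le C_\theta m^2$. Therefore
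$$m\le C\theta m+C_\theta\big(\ell_0\log L+m^2/S\big).$$
Since $m^2/S\le Cm/M$, we conclude by choosing $\theta$ small and then $M$ large. ∎

We use the following consequences without further comment.

- The potential $\phi$ is $C\ell$-Lipschitz on $\Omega$.
- A unit ball contains $\mathcal O(\ell^d)$ sites and meets $\mathcal O(\ell^d)$ cells. Cells away from $\partial\Omega$ are polytopes with $\lesssim1$ faces.
- Each cell has volume $\asymp1$ and diameter at most $2\ell$. By convexity, it contains the ball of radius $\ell^{-d}$ about its centroid.

On $V_l$, the slack $s(\cdot,i)$ is a nonnegative affine function with slope $Y_l-Y_i$. Hence
$$\int_Es(x,i)\,dx\gtrsim|Y_i-Y_l|\,|E|^2\qquad\text{for }E\subset V_l.\tag{8}$$
Define $\lambda_i=\min(1,\min_{l\ne i}|X_l-X_i|)$. A union bound gives $\mathbb P(\lambda_i\le t)\le Ct^d$, so $\mathbb E\lambda_i^{-1}\le C$.

### B.2 Approximate translation invariance

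**Lemma 8.** *(a) For $|z|\le L^{1/8}$, a sample can be coupled with a copy, denoted by primes, so that*
$$\mathbb E\sum_i\min\big\{1,\ |X_i'-X_i-z|+|\lambda_i'-\lambda_i|+|V_i'\triangle(V_i+z)|\big\}\le nL^{-c}.$$
*(b) $\|\nabla\mathbb E\phi\|_{L^2(\Omega)}^2\le nL^{-c}$.*

*Proof.* (a) Tile space by cubes of side $L^{1/2}$. In each cube contained in $\Omega$, with center $x_0$, take a compactly supported cutoff $\eta$ equal to one except within $L^{3/8}$ of the cube's boundary. Define
$$v=\frac{\rho(x_0)}{(d-1)\rho}\operatorname{div}\Big(\eta\,[z\otimes(x-x_0)-(x-x_0)\otimes z]\Big),$$
with the divergence taken along rows. Set $v=0$ elsewhere.

Antisymmetry gives $\operatorname{div}(\rho v)=0$. Also $|v|\le CL^{1/4}$ and $|\nabla v|\le CL^{-1/8}$, and $|v-z|\le CL^{-3/8}$ on the region where $\eta=1$. The time-one flow $\Psi$ therefore preserves $\rho$, and $|\Psi x-x-z|\le CL^{-3/8}$ outside a set of volume $CnL^{-1/8}$. Both distances and the cost $c(x,y)$ change under $\Psi$ by factors $1+\mathcal O(L^{-1/8})$.

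Put $X_i'=\Psi X_i$. Transporting plans by $\Psi$ and by $\Psi^{-1}$ shows that the two optimal costs differ by $\lesssim nL^{-1/8}$. Assigning $\Psi V_i$ to $X_i'$ thus has total slack $\lesssim nL^{-1/8}$ in the primed problem. By (8),
$$\sum_i\lambda_i'\,|\Psi V_i\setminus V_i'|^2\lesssim nL^{-1/8}.$$
The sets $\Psi V_i$ and $V_i'$ have equal $\rho$-mass. Cauchy–Schwarz and $\mathbb E(1/\lambda_i')\le C$ now give $\mathbb E\sum_i|\Psi V_i\triangle V_i'|\lesssim nL^{-1/16}$. This proves (a).

(b) Let $\pi_x$ be the law of $Tx-x$. Part (a) implies
$$\int_{\Omega\cap(\Omega-z)}W_1(\pi_x,\pi_{x+z})\,dx\le nL^{-c}.\tag{9}$$
Extend $u=\mathbb E\phi$ to a Lipschitz function on $\mathbb R^d$, and let $g=u*\kappa_{L^{1/8}}$. By (6) and (9), $\|\nabla g-\nabla u\|_{L^1(\Omega)}\le nL^{-c}$. Also $|\nabla^2g|\lesssim L^{-1/8}$. The empirical measure is unbiased, so Taylor expansion gives
$$0=\mathbb E\int(g(x)-g(Tx))\,d\rho=\int\nabla u\cdot A^{-1}\nabla u\,d\rho+\mathcal O(nL^{-c}).\qquad∎$$

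We use (a) in the following form. Suppose a function $\Theta$ of a cell is bounded by $K^C$ and is $K^C$-Lipschitz for the distance $|V\triangle V'|$. Then shifting every cell by $z$ changes $\mathbb E\sum_i\Theta(V_i)$ and $\mathbb E\sum_i\lambda_i\Theta(V_i)$ negligibly.

### B.3 Averages over the collection

Call $Q$ *good* if $B(x_Q,K)\subset\Omega$ and $\mathbb E\bar\phi$ oscillates by at most $K^{-2}$ on this ball. This is a deterministic property. If the oscillation is larger, the Lipschitz bound and Poincaré's inequality give $\int_{B(x_Q,K)}|\nabla\mathbb E\bar\phi|^2\ge K^{-C}$. By Lem. 8(b), the number of bad cubes near $\Omega$ is negligible.

Let $\omega_j(x,t)$ be the diameter of the set of slopes $Y_{ji}$ of cells meeting the closed ball $B(x,t)$.

**Lemma 9.** *Let $x,y$ range over points near good cubes with $|x-y|\le1$, and let $K^{-1/2}\le t\le1$.*

*(a) $\frac1k\sum_j\mathbb E\omega_j(x,t)\le Ct$. W.h.p., $\frac1k\sum_j\omega_j(x,t)\lesssim t$ for all such $x,t$.*

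*(b) Fix $t$ and an even signed measure $\zeta$ of total mass zero on the unit ball, with dilate $\zeta_t$. W.h.p., for all such $x,y$,*
$$|\zeta_t*\bar\phi(x)|\lesssim t\sqrt{t/K},\qquad|\zeta_t*\bar\phi(x)-\zeta_t*\bar\phi(y)|\lesssim\sqrt{t/K}\,|x-y|+K^{-2}.$$

*Proof.* For a convex function $f$ and the coordinate vectors $\mathbf e_q$,
$$\operatorname{diam}\partial f(B(x,t))\le\frac Ct\sum_{q=1}^d\big[f(x+2dt\mathbf e_q)+f(x-2dt\mathbf e_q)-2f(x)\big].$$
Indeed, after we subtract a supporting affine function at $x$, the sum bounds the nonnegative function $f$ on $B(x,2t)$.

Apply this to $f=\varphi_j-\phi_j$. The average of these functions has expectation $|x|^2/2-\mathbb E\bar\phi$, which proves the first claim in (a). The second follows from Hoeffding's inequality on a fine grid of points and radii, since $\omega_j\lesssim1$ is monotone in the ball.

For (b), $\zeta_t$ annihilates affine functions. Hence $|\zeta_t*\phi_j(x)|\le Ct(\omega_j(x,t)+t)$, and the local Lipschitz constant of $\zeta_t*\phi_j$ at $x$ is at most $C(\omega_j(x,t)+t)$. By (a), the averaged second moments of the values and of the increments are $\lesssim t^3$ and $\lesssim t|x-y|^2$. The averaged means are $\mathcal O(K^{-2})$. Bernstein's inequality on a grid of mesh $1/n$ completes the proof. ∎

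### B.4 The Fourier spectrum of a cell

Write $\langle\xi\rangle=1+|\xi|$.

**Lemma 10.** *If $B(x_Q,K)\subset\Omega$, then for every $\xi\in\mathbb R^d$,*
$$\langle\xi\rangle^{-(d+1)}\lesssim\mathbb E\sum_{X_i\in Q}\lambda_i|\widehat{1_{V_i}}(\xi)|^2\le\mathbb E\sum_{X_i\in Q}|\widehat{1_{V_i}}(\xi)|^2\lesssim\langle\xi\rangle^{-(d+1)}.$$

The lower bound fails on the line, where cells of equal length cannot detect a periodic rearrangement of mass.

*Proof of the upper bound.* Let $P_G$ be the projection onto the direction space of a face $G$. When $|P_G\xi|\ge1$, the divergence theorem within $G$ bounds its Fourier integral by $|P_G\xi|^{-1}$ times the sum of the absolute integrals over its facets. Otherwise we bound the integral by the volume of $G$. Iterating gives
$$|\widehat{1_{V_i}}(\xi)|^2\lesssim\sum_{G_1\subset\dots\subset G_d=V_i}\ \prod_{q=1}^d\langle P_{G_q}\xi\rangle^{-2},\qquad\dim G_q=q.$$

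The orthogonal complements in each flag are spanned successively by $d-1$ vectors $Y_l-Y_i$ of length $\lesssim1$. Enlarge the sum to all such tuples of sites. Their joint intensity is bounded, so the expectation is $\lesssim$ the average over uniformly rotated flags.

In coordinates adapted to a flag, the product is at most $\prod_q\langle\xi_q\rangle^{-2}$. For $|\xi|\ge1$, divide the sphere of radius $|\xi|$ according to the largest coordinate, and parametrize each part by the other coordinates. The spherical average is then at most $C|\xi|^{-2}|\xi|^{-(d-1)}$. The case $|\xi|\le1$ is immediate.

*Proof of the lower bound.* If $|\xi|\le1/(10\ell)$, then $|\widehat{1_{V_i}}(\xi)|\ge|V_i|/2$, which suffices. For larger $|\xi|$, we rotate the face between two close sites.

Fix $X_2,\dots,X_n$ such that $X_2\in\frac12Q$, $X_2$ is at distance at least $c$ from the others, and some position of $X_1$ gives $W_\infty\le w:=C\log^{3/4}n$. By (T1), this has probability at least $c/n$. Every position of $X_1$ then gives $W_\infty\le4w\le\log n$: shift unit masses along a chain of sites, with steps at most $3w$, joining the old and new positions.

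Place $Y_1=Y_2+\epsilon\theta$, where $|\theta|=1$ and $\epsilon\in[\epsilon_0,2\epsilon_0]$. We choose $\epsilon_0=\ell^{-C}$ last, and until then the implied constants do not depend on it.

**Stability.** Compare directions $\theta,\theta'$ with $|\theta-\theta'|=\alpha$. Write $U=V_1\cup V_2$, $\Delta=|V_1\triangle V_1'|$ and $\Delta_U=|U\triangle U'|$. Evaluating each assignment in the other problem gives
$$\sum_i\int_{V_i'}s(x,i)\,d\rho+\sum_i\int_{V_i}s'(x,i)\,d\rho=\epsilon(\theta'-\theta)\cdot\int(x-X_2)(1_{V_1'}-1_{V_1})\,d\rho\lesssim\epsilon\alpha\Delta.$$
By (8), the left side is $\gtrsim\epsilon\Delta^2+\Delta_U^2$. Therefore
$$\Delta\lesssim\alpha,\qquad\Delta_U\lesssim\alpha\sqrt\epsilon.\tag{10}$$

**A large common face.** Take $\theta=\xi/|\xi|$, and let $\{x\cdot\theta=p\}$ be the hyperplane where $a_1=a_2$. The convex set $\{x\in\Omega:a_2\ge a_l\text{ for all }l\ge3\}$ lies in $U$ and contains $V_2$.

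For small $\epsilon_0$, it also contains the ball of radius $\ell^{-d}/2$ about the centroid of $V_1$. Indeed, on this ball $a_1-a_l\gtrsim1$ for $l\ge3$, while $a_1-a_2\lesssim\epsilon$. By convexity, $U$ contains a ball $B_0$ of radius $\gtrsim1$ centered on the hyperplane.

**Rotation.** Let $W$ be the symmetric difference of the half-spaces $\{a_1\ge a_2\}$ and $\{a_1'\ge a_2'\}$. On $U\cap U'$,
$$1_{V_1}-1_{V_1'}=1_W\operatorname{sgn}(x\cdot\theta-p).$$
By (10), $|W\cap B_0|\lesssim\alpha$. For $\alpha\le\ell^{-C}$, the second hyperplane therefore passes within $\lesssim\alpha$ of the center of $B_0$. Thus $|x\cdot\theta-p|\lesssim\alpha$ on $W\cap U$. Conversely, the angle between the hyperplanes gives $|W\cap B_0|\gtrsim\alpha$, and hence $\int_{W\cap B_0}|x\cdot\theta-p|\gtrsim\alpha^2$.

Choose $\alpha=\ell^{-C}/\langle\xi\rangle$ so that $|\xi||x\cdot\theta-p|\le1$ on $W\cap U$. The sine of the phase then has the same sign as $1_{V_1}-1_{V_1'}$ on $W\cap U\cap U'$, so
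$$|\widehat{1_{V_1}}(\xi)-\widehat{1_{V_1'}}(\xi)|\ge\int_{W\cap B_0}\big|\sin(|\xi|(x\cdot\theta-p))\big|\,dx-2\Delta_U\ge\ell^{-C}|\xi|\alpha^2-\ell^C\alpha\sqrt\epsilon.$$
Since $|\xi|\alpha\gtrsim1$, a suitable $\epsilon_0=\ell^{-C}$ makes this $\gtrsim\langle\xi\rangle^{-1}$.

For one of the two directions, therefore, $|\widehat{1_{V_1}}(\xi)|\gtrsim\langle\xi\rangle^{-1}$. By (10), this persists on a spherical cap of radius $\gtrsim\langle\xi\rangle^{-1}$. This holds for every $\epsilon\in[\epsilon_0,2\epsilon_0]$, so the favorable positions of $Y_1$ have probability $\gtrsim\langle\xi\rangle^{-(d-1)}/n$. At these positions $X_1\in Q$ and $\lambda_1\gtrsim1$. Summing over the $n(n-1)$ choices of a site and its nearest neighbor proves the claim. ∎

## C Proofs of the lemmas in App. A

We use one Fourier estimate repeatedly. Suppose $g$ is supported in a ball of radius $\lesssim1$ and $\|g\|_\infty+\|g\|_{BV}\lesssim1$. Then $\|g(\cdot+z)-g\|_2^2\lesssim|z|$, so $\int_{R\le|\xi|\le2R}|\hat g|^2\lesssim1/R$. Summing over dyadic $R$ gives
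$$\|g*\kappa_t\|_{H^\beta}^2\lesssim t^{1-2\beta}\qquad(\beta\ge\tfrac12,\ n^{-1}\le t\le1).\tag{11}$$

### C.1 Proof of Lem. 1: Truncation

In this proof, extend $\phi_j$ beyond $\Omega$ by composing it with the projection onto $\overline\Omega$, and define $s_j(x,i)=c_j(x,X_{ji})-w_{ji}-\phi_j(x)$ using this extension. Identity (2) still holds, although the slack can be negative outside $\Omega$. Lem. 7 gives $|w_i+\phi(X_i)|\le C\ell^2$, so for all $x$,
$$c|x-X_i|^2-C\ell^2\le s(x,i)\le C|x-X_i|^2+C\ell^2.\tag{12}$$

Let $\gamma_j$ be optimal plans from $\hat\nu$. Given $x$, draw $j$ uniformly and $i$ from $\gamma_j(\cdot\mid x)$. Let $q(x)^2$ and $\bar s(x)$ be the means of $|x-X_{ji}|^2$ and $s_j(x,i)$. Put $N=\{q\le M\ell\}$ for a large constant $M$.

Outside $N$, (12) gives $\bar s\ge cq^2$. A point of $N$ sends at least half its mass to sites within $2M\ell$. Thus $\hat\nu|_N$ gives unit balls mass $\mathcal O(\ell^d)$, and $\hat\nu(N\setminus\Omega)\lesssim n/L$.

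Form $\nu'$ by keeping the mass in $N\cap\Omega$ and moving all other mass to the random site just drawn. The moved mass ends up dominated by $\frac1k\sum_{j,i}\delta_{X_{ji}}$, so $\nu'$ gives unit balls mass $\mathcal O(\ell^d)$. Set
$$S=\int_{N\cap\Omega}\bar s\,d\hat\nu+\int_{N^c}q^2\,d\hat\nu.$$
Reusing the plans $\gamma_j$ and applying (12), we find that $W_2^2(\hat\nu,\nu')+\mathcal S(\nu')\le CS$, up to a negligible term. The move changes the integral of $\bar\phi$ by at most $C\ell\int_{N^c}q\,d\hat\nu\le CS/M$, up to a negligible term. For large $M$, (2) therefore gives
$$\mathcal G+cS\le-(\nu'-\rho)(\bar\phi)+n/K.$$

Finally, spread the mass at each $x$ uniformly over $B(x,1/K)\cap\Omega$. The resulting $\nu$ is admissible. Each slack $s$ changes by at most $C(s+\ell^2)/K$, and $\bar\phi$ changes by at most $C\ell/K$. ∎

### C.2 Proof of Lem. 2: Variance inequality

**Step 1: imbalance forces slack.** For a cell $V$ with centroid $b$, write $V^u=b+(1+u)(V-b)$. Convexity gives
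$$V^u+B(0,\ell^{-d}(u'-u))\subset V^{u'}\qquad(-1\le u<u').\tag{13}$$
For $0<u\le1/4$, let $f_u^\pm=1_{V^{\pm2u}}*\kappa_{\ell^{-d}u}$. Then
$$1_{V^{-3u}}\le f_u^-\le1_{V^{-u}},\qquad1_{V^u}\le f_u^+\le1_{V^{3u}}.$$
Choose a constant $C_1$ such that every translate of $V^{3u}\setminus V^{-3u}$ has $\rho$-mass at most $C_1u$. Define
$$\Gamma_u(V;h)=u\big(h(f_u^-)-C_1u\big)_++u\big(-h(f_u^+)-C_1u\big)_+.$$

Let $X_i$ lie in a good cube. For $l\ne i$, the affine function $a_i-a_l$ is nonnegative on $V_i$ and is $\gtrsim\lambda_i$ at its centroid. Sending a point of $V_i^{-u}$ to another site therefore has slack $\gtrsim\lambda_iu$. The same holds for sending a point outside $V_i^u$ to site $i$: use the facet through which the segment from the centroid to that point exits $V_i$.

Site $i$ receives mass one. So any plan contains mass at least $\nu(V_i^{-u})-1$ of the first kind and at least $1-\nu(V_i^u)$ of the second. Each assignment is counted at most twice. Hence
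$$\widehat\Gamma_u(h):=\frac1k\sum_j\ \sum_{i:\,X_{ji}\text{ in a good cube}}\lambda_{ji}\Gamma_u(V_{ji};h)\lesssim\mathcal S(\nu).\tag{14}$$

**Step 2: averaging one cell over translations.** Fix a polytopal cell $V$ and a cube $P$ of side $K^2$. Let $\nu',\rho',h'$ be the restrictions of $\nu,\rho,h$ to $P$. Write $J_u=\int h'(V^u+z)^2dz$. We claim that, for a small constant $c_1$ and all $\eta$ below a small constant,
$$J_0\lesssim\frac{|P|}K+\sum_t\Big[\frac1\eta\int\Gamma_{\eta t}(V+z;h')\,dz+\eta\,(J_{c_1t}+J_{-c_1t})\Big].\tag{15}$$
Here $t$ ranges over dyadic numbers in $[K^{-1/2}/2,1]$, and the implied constant does not depend on $\eta$.

Since $|h'(V+z)|\lesssim1$, it suffices to bound $t^2|\{z:|h'(V+z)|\ge t\}|$ for each $t$. Put $u=\eta t$ and
$$m(z)=(\nu'+\rho')\big((V^{3u}\setminus V^{-3u})+z\big).$$
If $|h'(V+z)|\ge t$ and $m(z)\le t/4$, then $\Gamma_u(V+z;h')\ge\eta t^2/2$. This gives the first term in the brackets.

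For the remaining $z$, let $N=V^{c_1t}\setminus V^{-c_1t}$, with $c_1$ so small that $\rho(N+z)\le t/16$ for all $z$. Write $M(z)=(\nu'+\rho')(N+z)$. Partition the space of translations into cubes $q$ of diameter $\ell^{-d}c_1t/2$. By (13), the thin shell at any point of $q$ lies in $N+z$ for every $z\in q$.

If $m>t/4$ somewhere on $q$, it follows that $M>t/4$ and $h'(N+z)\ge M(z)/2$ throughout $q$. The thin shell lies within $\lesssim u$ of $\lesssim1$ hyperplanes, so it occupies a fraction $\lesssim\eta$ of any cube of this size. Fubini's theorem gives $\int_qm\lesssim\eta|q|\inf_qM$. By Markov's inequality,
$$t^2|\{z\in q:m(z)>t/4\}|\lesssim\eta t\int_qM\lesssim\eta\int_qh'(N+z)^2dz.$$
Summing over $q$ proves (15).

**Step 3: the inequality in expectation.** Fix a deterministic admissible $\nu$. Let $P$ range over the cubes of a lattice of side $K^2$ that lie in $\Omega$ at distance at least $K^3$ from $\partial\Omega$.

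Multiply (15) by $\lambda_i$, sum over $X_i\in P$, and take expectations. By Plancherel's identity and Lem. 10, the left side is $\gtrsim|P|\|h'\|_{H^{-\sigma}}^2$. The terms involving $J_{\pm c_1t}$ are $\lesssim\eta|P|\|h'\|_{H^{-\sigma}}^2$, since dilation rescales frequencies by a bounded factor. Choosing $\eta=\ell^{-C}$ absorbs them and leaves
$$\|1_Ph\|_{H^{-\sigma}}^2\lesssim\frac{|P|}K+\sum_u\frac1{|P|}\mathbb E\sum_{X_i\in P}\lambda_i\int\Gamma_u(V_i+z;1_Ph)\,dz.$$
The sum has $\lesssim1$ values of $u$.

Translations for which $V_i^1+z$ meets $\partial P$ contribute $\lesssim|P|/K^2$. For the other nonzero terms, $|z|_\infty\le2K^2$ and $1_Ph$ can be replaced by $h$. Summing over $P$ thus produces an average over translations of $\mathbb E\sum_i\lambda_i\Gamma_u(V_i+z;h)$. By admissibility, $\Gamma_u(\cdot;h)$ is $K^C$-Lipschitz, so Lem. 8(a) removes the translation at negligible cost.

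Now use the standard localization inequality $\sum_Q\|\chi_Qh'\|_{H^{-\sigma}}^2\le C\|h'\|_{H^{-\sigma}}^2$. Cubes near the boundaries of the $P$, cubes outside them, and bad cubes contribute $\lesssim n/K$. Averaging over $j$ gives
$$\mathcal E\lesssim n/K+\sum_u\mathbb E\widehat\Gamma_u(h).\tag{16}$$

**Step 4: uniformity over $\nu$.** Fix $u$ and a good cube $Q$. Let $\bar e_Q^2$ be the sum of $e_{Q'}^2$ over cubes within $C\ell$ of $Q$. Enumerate each sample's sites in $Q$. The contribution of $Q$ to $\widehat\Gamma_u$ is then a sum of $\lesssim1$ averages of the form
$$\frac uk\sum_j(h(g_j)-\beta_j)_+.$$
Here $g_j$ is $\lambda f_u^-$ or $-\lambda f_u^+$ for one site, or zero if that site is absent. The pairs $(g_j,\beta_j)$ are independent. Put $\bar g=\frac1k\sum_j\varepsilon_jg_j$.

If $u\ge r$, (11) gives $\mathbb E\|\bar g\|_{H^\sigma}^2\lesssim u^{-d}/K$.

If $u<r$, it gives $\mathbb E\|\bar g*\kappa_r\|_{H^\sigma}^2\lesssim r^{-d}/K$. The remainder $g_j-g_j*\kappa_r$ vanishes farther than $\ell^2r$ from the cell boundary, so its absolute value at $x$ is at most $C\omega_j(x,\ell^2r)$. Lem. 9(a) and Bernstein's inequality on a fine grid give $\mathbb E\|\bar g-\bar g*\kappa_r\|_\infty^2\lesssim r/K$.

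For functions with these supports, $|h(g)|\lesssim\bar e_Q\|g\|_{H^\sigma}$ and $|h(g)|\lesssim\|g\|_\infty$. Also $r^{1-d/2}K^{-1/2}=r^\sigma$. In both cases, (T3) shows that the supremum of the deviation over $\{\bar e_Q\le\epsilon\}$ has $L^2$ norm $\lesssim r^\sigma(\epsilon+r^\sigma)$.

Summing over the $\lesssim1$ dyadic values $\epsilon\in[r^\sigma,\ell^C]$ gives random variables $R_Q$, with $\mathbb ER_Q^2\lesssim r^{d+1}$, such that for all admissible $\nu$,
$$\sum_u|\widehat\Gamma_u(h)-\mathbb E\widehat\Gamma_u(h)|\le\sum_QR_Q(\bar e_Q+r^\sigma)\lesssim\Big(\sum_QR_Q^2\Big)^{1/2}(\mathcal E+nr^{d+1})^{1/2}.$$
Combine this with (14), (16) and Young's inequality, and take $Z=\sum_QR_Q^2+nr^{d+1}$. ∎

### C.3 Proof of Lem. 3: Large scales

By homogeneity in $g$, it suffices to prove
$$h(Ig)\lesssim\|\nabla g\|_2^2+\mathcal S(\nu)+\mathcal E+n/K.\tag{17}$$
Let $\mathcal M(x)=\sup_{R\ge1}R^{-d}\int_{B(x,R)\cap\Omega}|\nabla g|$. Poincaré's inequality along dyadic balls gives
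$$|Ig(x)-Ig(y)|\le C(\mathcal M(x)+\mathcal M(y))|x-y|.$$
Also $\mathcal M(x)\le(1+|x-y|)^d\mathcal M(y)$. By the maximal theorem, $\int\mathcal M^2d\mu\lesssim\|\nabla g\|_2^2$ whenever $\mu$ gives unit balls mass $\lesssim1$.

We split $Ig$ into $\frac1k\sum_jIg\circ T_j$ and a remainder.

**The first part.** For an optimal plan $\gamma_j$ from $\nu$,
$$h(Ig\circ T_j)=\int\big(Ig(T_jx)-Ig(X_{ji})\big)\,d\gamma_j(x,i).$$
If $|x-X_i|\ge C\ell$, then (12) shows that the integrand is $\lesssim\mathcal M(x)^2+\mathcal M(X_i)^2+s(x,i)$. Otherwise, for $x\in V_l$, it is $\lesssim\mathcal M(x)|Y_i-Y_l|$. This is $\lesssim\mathcal M(x)^2$ when $\mathcal M(x)\ge1$, and it is $\lesssim\mathcal M(x)^2+1$ on bad cubes.

In the remaining case, put $t=\max(\mathcal M(x),K^{-1/2})$. Move from $x$ a distance $t$ in the direction $Y_i-Y_l$. Along this segment, $s(\cdot,i)$ has derivative at most $\omega_j(x,t)-|Y_i-Y_l|$, and it stays nonnegative. Hence
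$$t|Y_i-Y_l|\le s(x,i)+t\,\omega_j(x,t).$$
By Lem. 9(a), the last term averages over $j$ to $\lesssim\mathcal M(x)^2+1/K$. Integration proves (17) for the first part.

**The remainder.** Let $p_{Q'}=\chi_{Q'}-\frac1k\sum_j\chi_{Q'}\circ T_j$. These functions sum to zero, so the remainder contributes
$$\sum_{Q,Q'}(g_{Q'}-g_Q)\,h(\chi_Qp_{Q'}).$$
Only near pairs occur, and $\sum(g_{Q'}-g_Q)^2\lesssim\|\nabla g\|_2^2$ over such pairs. It remains to show $\sum h(\chi_Qp_{Q'})^2\lesssim\mathcal E+n/K$. Bad cubes contribute negligibly.

By Hoeffding's inequality and Fubini's theorem, w.h.p. $|p_{Q'}-\mathbb Ep_{Q'}|\lesssim K^{-1/2}$ for all $Q'$, outside a set of volume $1/n$. By admissibility, these fluctuations contribute $\lesssim n/K$.

Let $\pi_Q$ be the law of $T_jy-y$, with $j$ uniform and $y$ uniform in $Q$. Define
$$\tilde p_{QQ'}(x)=\chi_{Q'}(x)-\int\chi_{Q'}(x+v)\,\pi_Q(dv).$$
By (9), $\sum\|\chi_Q(\mathbb Ep_{Q'}-\tilde p_{QQ'})\|_1\le nL^{-c}$. Since $h$ has density $\lesssim K^d$, this replacement costs a negligible amount. Finally, $\tilde p_{QQ'}$ has bounded derivatives of every order, so $|h(\chi_Q\tilde p_{QQ'})|\le Ce_Q$. ∎

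### C.4 Proof of Lem. 4: Noise

First, $|h(I\bar\phi)|\le\|\nabla\bar\phi\|_2\sqrt{\mathcal H}$. Independence and Lem. 8(b) give $\mathbb E\|\nabla\bar\phi\|_2^2\lesssim n/K$. Each bad cube contributes $\lesssim1$ to $h(\bar\phi-I\bar\phi)$. On good cubes, write
$$\bar\phi-I\bar\phi=(\bar\phi*\kappa_t-I\bar\phi)+(\bar\phi-\bar\phi*\kappa_t).$$

Let $\tilde\chi_Q$ be a smooth cutoff equal to one on $3Q$ and supported in $4Q$. The first term contributes at most
$$\sum_Qe_Q\|\tilde\chi_Q(\bar\phi*\kappa_t-I\bar\phi)\|_{H^\sigma}.$$
The function inside the norm has mean of norm at most $Ct^{-\sigma}K^{-2}\le1/K$. It is an average of $k$ independent functions, each with squared norm $\lesssim t^{2-d}$. This last bound follows from (11) with $\beta=\sigma-1$, because $\nabla\phi_j$ has size and local variation $\lesssim1$. Its expected squared norm is therefore $\lesssim t^{2-d}/K$. Cauchy–Schwarz gives the first term of (4).

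Multiply the second term by $\sum_{Q\text{ good}}\chi_Q$, and apply Lem. 9(b) with $\zeta=\delta_0-\kappa$. The product has size $\lesssim t\sqrt{t/K}$ and increments $\lesssim\sqrt{t/K}|x-y|+K^{-2}$. These two bounds give the two alternatives in the minimum. ∎

### C.5 Proof of Lem. 5: Conversion to transport distance

Obtain $\nu_r$ by convolving with $\kappa_r$ the part of $\nu$ at distance at least one from $\partial\Omega$. Then $W_2^2(\nu,\nu_r)\le nr^2$. Given $g$ with $\|\nabla g\|_2\le1$, let $g^r$ equal $g*\kappa_r$ on that region and $g$ elsewhere. We have
$$(\nu_r-\rho)(g)=\rho(g^r-g)+h(Ig)+h(g^r-Ig).$$
The first two terms are at most $Cr\sqrt n$ and $\sqrt{\mathcal H}$. On interior cubes,
$$\|\tilde\chi_Q(g^r-Ig)\|_{H^\sigma}\le Cr^{1-\sigma}\|\nabla g\|_{L^2(B(x_Q,C))}.$$
They therefore contribute at most $Cr^{1-\sigma}\sqrt{\mathcal E}$. By the density bound and Poincaré's inequality, boundary cubes contribute $\lesssim K^d\sqrt{n/L}$, whose square is negligible. Apply (T2). ∎

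### C.6 Proof of Lem. 6: Gain from clumping

Let $\psi=\Delta^d\kappa$ be the $d$th iterated Laplacian of $\kappa$, and put $\psi_r=r^{-d}\psi(\cdot/r)$. Since $|\hat\psi_r(\xi)|\le C(r\langle\xi\rangle)^\sigma$,
$$\|\psi_r*g\|_{H^{-\sigma}}\le Cr^\sigma\|g\|_2.\tag{18}$$
Let $U=\psi_r*\bar\phi$. With $\theta=\ell^{-C}$ to be chosen last, define
$$f_Q=-\theta r^{-(d+1)}\psi_r*(1_QU),\qquad f=\sum_{Q\text{ good}}f_Q.$$
Each $f_Q$ has integral zero. By Lem. 9(b), w.h.p. $|U|\lesssim r^{d+1}$ on good cubes, so $|f|\lesssim\theta$. For small $\theta$, we have $|f|\le\rho/2$, and (2) gives
$$\mathcal G\ge\theta r^{-(d+1)}\sum_{Q\text{ good}}\int_QU^2-\mathcal S(\rho+f).\tag{19}$$

**The gain.** In expectation, at least $cn$ sites in each sample have $\lambda_i\ge c$ and are not near a bad cube. Such a cell has surface area at least $c$ and $\lesssim1$ facets. One facet $V_i\cap V_l$ therefore contains a $(d-1)$-ball of radius $\gtrsim1$. Taking convex hulls with the two centroids shows that $V_i\cup V_l$ contains a ball of radius $\gtrsim1$ centered on the facet.

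On this ball, $\phi$ equals $\varphi-|Y_i-Y_l|(x\cdot\mathbf e-p)_+$ plus an affine function, where $\mathbf e$ is the unit normal. Convolution with $\psi_r$ gives
$$-|Y_i-Y_l|\,r\,\Xi\big((x\cdot\mathbf e-p)/r\big)+\mathcal O(r^2).$$
Here $\Xi\not\equiv0$ is the derivative of order $2d-2$ of a one-dimensional marginal of $\kappa$. The integral of the square over the ball is $\gtrsim r^3$, and these balls have overlap $\lesssim1$.

By Lem. 8(b), the squared norm of $\psi_r*\mathbb E\phi_j$ over good cubes is negligible. Independence now yields
$$\mathbb E\sum_{Q\text{ good}}\int_QU^2\gtrsim nr^3/k=nr^{2d+2}.\tag{20}$$

**The slack is quadratic in the imbalances.** Fix a sample. For numbers $v_i$, let $v(x)=v_i$ on $V_i$, and put
$$R(x)=\max_i\{v_i-v(x)-s(x,i)\}\ge0.$$
Kantorovich duality and $\rho(V_i)=1$ give
$$\mathcal S_j(\rho+f)=\sup_v\Big\{-\int vf-\int R\,(\rho+f)\Big\}\le\sup_v\Big\{\sum_Qo_Qm_Q-c\int R\Big\}.$$
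Here $o_Q$ is the oscillation of $v$ over cells meeting $3Q$, and $m_Q=\sum_i|\int_{V_i}f_Q|\lesssim\theta$.

We claim that the integral of $R$ near $Q$ is $\gtrsim\min(o_Q,o_Q^2)$. Choose cells with $v_l-v_i=o_Q>0$, and let $b_i,b_l$ be their centroids. For $x\in B(b_i,\ell^{-d})$, walk from $x$ to $x+b_l-b_i$ in $N$ equal steps. The walk changes cells $\lesssim1$ times. At each change, assigning the current point to the next cell has slack $\lesssim1/N$. The values of $R$ along the walk therefore sum to at least $o_Q-\ell^C/N$. Taking $N=\lceil2\ell^C/o_Q\rceil$ and integrating over $x$ proves the claim.

For small $\theta$, maximizing over each $o_Q$ gives
$$\mathcal S_j(\rho+f)\lesssim\sum_Qm_Q^2\lesssim\sum_{Q,i}\Big(\int_{V_{ji}}f_Q\Big)^2.\tag{21}$$

**The imbalances.** Split $f_Q=f_Q'+f_Q''$, where $f_Q''$ is the contribution of sample $j$ itself. Since $|\psi_r*\phi_j|\lesssim r$ and $\|\psi_r*1_V\|_1\lesssim r$,
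$$\Big|\int_Vf_Q''\Big|\lesssim\theta r^{-(d+1)}r^2/k=\theta r^d.$$
These terms contribute $\lesssim\theta^2nr^{2d}$ to (21).

The functions $f_Q'$ are independent of sample $j$. Conditionally on them, Lem. 8(a) lets us average the cells over translations in the unit ball, at negligible cost. Only sites near $Q$ contribute. For these, enlarge the integral to all translations. Plancherel's identity, the upper bound of Lem. 10, and (18) give
$$\mathbb E\sum_{Q,i}\Big(\int_{V_{ji}}f_Q'\Big)^2\lesssim\sum_Q\mathbb E\|f_Q'\|_{H^{-\sigma}}^2+\frac n{K^2}\lesssim\theta^2nr^{d+1}+\frac n{K^2}.$$
The last step uses that, w.h.p., $|U-\psi_r*\phi_j/k|\lesssim r^{d+1}$ on good cubes.

Combining (19)–(21),
$$\mathbb E\mathcal G\ge\ell^{-C}\theta nr^{d+1}-\ell^C\big(\theta^2nr^{d+1}+n/K^2\big),$$
with $C$ independent of $\theta$. Taking $\theta$ to be a sufficiently large negative power of $\ell$, and using $K\ge\ell^{C_*}$, gives $\mathbb E\mathcal G\gtrsim nr^{d+1}$. ∎
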